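# Confidence bands that show a relevant change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an estimated change in the mean of a functional time series must be before simultaneous confidence bands for the segment means can show that it exceeds a threshold $\Delta$. For two phases of equal length and a jump with a single peak, the estimate must exceed $\Delta$ by $2\Phi^{-1}(1-\sqrt{\alpha/2})$ standard errors. At level 95% this is $2.00$, whereas the test for a relevant change needs $1.64$ and the usual bands need at least $3.16$. We construct bands that attain this value and prove that no uniformly valid bands do better. We also find the sharp value for phases of arbitrary lengths and, for two equal phases, for a threshold chosen after seeing the data.

## 1 Introduction

The mean joint angle curve of a runner changes as the runner tires. Bastian et al. (2024) locate such changes and test which of them exceed a threshold $\Delta>0$ in the supremum norm. Bastian et al. (2025) add simultaneous confidence bands for the mean curves of the resulting phases. A practitioner thus receives a verdict and a picture, and the two need not agree. A change can be declared relevant while the neighbouring bands still contain curves less than $\Delta$ apart. In this note we ask whether the bands can be drawn so that the verdict can be read from them, and what this costs.

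For two scalar means it is well known that judging a difference by the overlap of confidence intervals is conservative (Schenker and Gentleman, 2001). The established remedy lowers the individual confidence levels to about 83% (Goldstein and Healy, 1995; Noguchi and Marmolejo-Ramos, 2016), and so gives up the coverage. Intervals that keep their coverage and determine signs early go back to Pratt (1961); see Benjamini et al. (1998, 2013) and Frostig et al. (2026). From this work we take the idea of deforming a confidence set near the boundary of a hypothesis. There, each parameter is compared with a known number, whereas we compare two unknown curves. Inference for the jump itself (Dette et al., 2020; Cai and Hu, 2024; Bastian, 2026) avoids this difficulty but does not locate the curves of the phases. To our knowledge the problem solved here has not been treated, even for two normal means.

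**Summary of approach.** We observe curves $X_{n,j}=\mu_{n,j}+\epsilon_{n,j}\in C[0,1]$, $j=1,\dots,n$, with centred stationary errors. There is a fixed number of rescaled change points $0=s_0<s_1<\dots<s_m<s_{m+1}=1$, and the mean between $s_i$ and $s_{i+1}$ is $\mu_i$. The means may depend on $n$. Write $\|\cdot\|$ for the supremum norm, $\delta_i=\mu_i-\mu_{i-1}$ for the jumps, and $I=\{i:\|\delta_i\|>\Delta\}$ for the set of relevant changes.

Given bands with continuous limits $\hat\mu_i^\pm$ for all segments, define their *gap* at change $i$ by
$$
g_i=\max_{t\in[0,1]}\max\{\hat\mu_i^-(t)-\hat\mu_{i-1}^+(t),\ \hat\mu_{i-1}^-(t)-\hat\mu_i^+(t)\}.
$$
The bands *show* change $i$ if $g_i>\Delta$. If they cover the means, then $g_i\le\|\delta_i\|$, so every change shown is relevant. This is the only way in which nonempty bands can certify relevance: if $g_i\le\Delta$, they contain the curves $\max(\hat\mu_{i-1}^-,\hat\mu_i^--\Delta)$ and $\max(\hat\mu_i^-,\hat\mu_{i-1}^--\Delta)$, which are at most $\Delta$ apart.

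The cost arises because the bands must commit to the height at which the gap lies. Consider two phases of equal length, and suppose a gap is drawn whenever the estimated jump exceeds $\Delta$ by $z$ standard errors. If the true excess is $d\ge0$ standard errors, the gap is drawn with probability $\Phi(d-z)$. When centred between the estimates, it is misplaced with probability $2\Phi(-d)$. The product is largest at $d=z/2$, and equating it with $\alpha$ gives
$$
z=2\Phi^{-1}\big(1-\sqrt{\alpha/2}\big).\tag{1}
$$
Section 2 turns this calculation into a bootstrap procedure for multiple changes. Section 3 proves that (1) cannot be improved, and Section 4 gives numerical consequences.

## 2 Confidence bands with a notch

Fix $\alpha\in(0,1/2)$. As in Bastian et al. (2025), let $\hat m$, $\hat n_i$ and $\hat\mu_i$ be the estimated number of changes, segment lengths and segment means. Let $\hat\sigma^2$ estimate the long run variance $\sigma^2$, which is continuous and positive, and let $\xi_i^*=\sqrt{\hat n_i}\,\hat\mu_i^*/\hat\sigma$ be the multiplier bootstrap processes. We call a sequence of mean vectors *admissible* if the following hold.

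- **(B1)** $\mathbb P(\hat m=m)\to1$, and in probability $\hat n_i/n\to s_{i+1}-s_i$ and $\|\hat\sigma-\sigma\|\to0$.
- **(B2)** The processes $\sqrt{\hat n_i}(\hat\mu_i-\mu_i)/\sigma$, $0\le i\le m$, converge jointly in $C[0,1]$ to independent copies of a centred Gaussian process $\xi$ with unit variance.
- **(B3)** Conditionally on the data, $(\xi_0^*,\dots,\xi_m^*)$ has the same limit, in probability.

For fixed means these are the ingredients of the proof of Theorem 1 in that paper; we take them as assumptions. Bands are *honest* if along every admissible sequence
$$
\liminf_{n\to\infty}\mathbb P\big(\hat\mu_i^-(t)\le\mu_i(t)\le\hat\mu_i^+(t)\text{ for all }i,t\big)\ge1-\alpha .
$$
Let $\hat q_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\max_i\|\xi_i^*\|$. The *usual bands* are
$$
\hat\mu_i\pm q\,\hat\sigma/\sqrt{\hat n_i},\qquad i=0,\dots,\hat m,\tag{2}
$$
with $q=\hat q_{1-\alpha}$. We draw all segments, since showing a change requires both of its neighbours.

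To treat both signs at once, let $S=[0,1]\times\{-1,1\}\subset\mathbb R^2$ and write $f[u]=ef(t)$ for $u=(t,e)\in S$. For compact $E\subset S$ put $M_E=\max_{u\in E}\xi[u]$. Let $\hat\delta_i=\hat\mu_i-\hat\mu_{i-1}$, let $\hat u_i=(\hat t_i,\hat e_i)$ maximize $\hat\delta_i[u]$, and set
$$
\hat w_i=\frac{\hat n_{i-1}}{\hat n_{i-1}+\hat n_i},\qquad 
\hat v_i=\Big(\frac1{\hat n_{i-1}}+\frac1{\hat n_i}\Big)^{1/2},\qquad 
Z_i=\frac{\|\hat\delta_i\|-\Delta}{\hat v_i\hat\sigma(\hat t_i)} .
$$
We define $w_i$ and $v_i$ in the same way, with $n(s_{j+1}-s_j)$ in place of $\hat n_j$. The index $i$ is dropped when it is clear.

We now describe how (2) is modified. The *inner limits* at change $i$ are $\hat\mu_{i-1}^+$ and $\hat\mu_i^-$ if $\hat e_i=1$, and the other two limits if $\hat e_i=-1$. Given a size $x$ and a position $p$, put
$$
b'=\hat v_i\hat\sigma(\hat t_i)\times
\begin{cases}(1-\hat w_i)x+p&\text{for band }i-1,\\ \hat w_ix-p&\text{for band }i.\end{cases}
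$$
Let $\eta_n=1/\log n$ and $\chi(t)=(1-|t-\hat t_i|/\eta_n)_+$. To *cut a notch* is to replace the margin $b(t)$ of each inner limit in (2) by
$$
\min\{b(t),\,(1-\chi(t))b(t)+\chi(t)b'\}.
$$
If a limit receives two notches, we take the smaller margin. The limits remain continuous, and
$$
g_i\ge\|\hat\delta_i\|-x\,\hat v_i\hat\sigma(\hat t_i).\tag{3}
$$

To calibrate the notch, let $N,N'$ be standard normal variables, independent of each other and of everything else. For $w\in(0,1)$ put $\kappa=\sqrt{w(1-w)}$ and
$$
Y(p)=\max\Big\{\frac{\kappa N+p}{w},\,-\frac{\kappa N+p}{1-w}\Big\},\qquad G(p,d)=\mathbb P(Y(p)>d).
$$
The event $Y(p)\le d$ says that $\kappa N+p\in[-(1-w)d,\,wd]$. This interval has length $d$, so
$$
G(p,d)\ge2\Phi(-d/(2\kappa)),\qquad d\ge0.\tag{4}
$$
A *position rule* $\psi$ is a function drawn, independently of everything else, from a finite family of bounded continuous functions on $\mathbb R$. The reader may think of $\psi\equiv0$, which is optimal for $w=1/2$. Define
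$$
\rho_\psi(z,d)=\mathbb P\big(d+N'>z,\ Y(\psi(d+N'))>d\big).
$$
This function is continuous in $(z,d,w)$ and vanishes as $d\to\infty$, uniformly in $z$ and locally uniformly in $w$. Its maximum over $d\ge0$ decreases strictly from 1 to 0 in $z$. Hence the equation $\max_{d\ge0}\rho_\psi(z,d)=a$ has a unique solution $z_\psi(a)$, which is continuous in $w$. The constant of main interest is
$$
z_*=z_*(\alpha,w)=\inf_\psi z_\psi(\alpha).\tag{5}
$$

For jumps with several peaks or a plateau, let $\bar Y$ be the supremum of $Y(p)$ over all possible values $p$ of $\psi$. Let $\bar z(E,a)$ be the $(1-a)$-quantile of $M_E+\bar Y$. This variable has a continuous distribution function that is strictly increasing on its support. Since $\rho_\psi(z,d)\le\mathbb P(N'+\bar Y>z)$, we have
$$
z_\psi(a)\le\bar z(E,a).\tag{6}
$$

**Algorithm 1 (Notched bands).** Fix a position rule $\psi$ and $\gamma\in[0,\alpha)$, and put $\lambda_n=\log n/\sqrt n$.

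1. **Compute** $\hat k=\#\{i:|\,\|\hat\delta_i\|-\Delta|\le\lambda_n\}$ and $\hat a=(\alpha-\gamma)/\max(\hat k,1)$.
2. **Compute** $\hat E_i=\{u:\hat\delta_i[u]\ge\|\hat\delta_i\|-\lambda_n\}$.
3. **Set** $\hat z_i=z_\psi(\hat a)$ if $\operatorname{diam}\hat E_i\le\eta_n$. Otherwise let $\hat z_i$ be the conditional $(1-\hat a)$-quantile of $\max_{\hat E_i}\xi_0^*[u]+\bar Y$. In both cases use $w=\hat w_i$.
4. **Draw** (2) with $q=\hat q_{1-\alpha}$ if $\hat k=0$. If $\hat k\ge1$, use $q=\hat q_{1-\gamma}$ for $\gamma>0$ and $q=\hat q_{1-\alpha}+\log\log n$ for $\gamma=0$.
5. **Cut** a notch with $x=Z_i-1/n$ and $p=\psi(Z_i)$ for every $i$ in $\hat I=\{i:Z_i>\hat z_i\}$.

The sets $\hat E_i$ are the estimated extremal sets of Dette et al. (2020). The screening in Step 1 follows the idea of moment selection in Andrews and Soares (2010).

To describe the power, fix a mean vector $\mu^\circ$ with $\|\delta_i^\circ\|=\Delta$ for exactly one $i$. Assume that this jump has a single peak $u_0=(t_0,e_0)$, in the sense that for some $c_0,\ell>0$
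$$
\delta_i^\circ[u]\le\Delta-c_0|u-u_0|^\ell,\qquad u\in S.\tag{7}
$$
A sequence of means is *local* if it converges uniformly to $\mu^\circ$ and $\|\delta_i-\delta_i^\circ\|=O(n^{-1/2})$. It has *excess* $d$ if $(\|\delta_i\|-\Delta)/(v_i\sigma(t_0))\to d$.

**Theorem 1.** *The bands of Algorithm 1 have the following properties.*

*(a) They are honest and show every change in $\hat I$.*

*(b) Along admissible sequences with $|\,\|\delta_i\|-\Delta|/\lambda_n\to\infty$ for all $i$, with probability tending to one, $\hat I=I$ and the bands equal the usual bands.*

*(c) Along admissible local sequences, $\hat z_i\to z_\psi(\alpha-\gamma)$ in probability. If the excess is $d$, then*
$$
\liminf_{n\to\infty}\mathbb P(g_i>\Delta)\ge\Phi\big(d-z_\psi(\alpha-\gamma)\big).
$$

By (a), coverage implies $\hat I\subset I$. A single error probability $\alpha$ therefore accounts for both the bands and the selection of relevant changes. The bound $1-\alpha-\beta$ of Bastian et al. (2025) charges for the two separately and concerns fixed means.

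*Proof.* By (3), every change in $\hat I$ is shown. The rest of the proof has four steps.

**1. Reduction to subsequences.** For honesty it suffices to treat subsequences along which the following hold for each $i$:

- $(\|\delta_i\|-\Delta)/v_i\to D_i\in[-\infty,\infty]$;
- the sets $E_{i,n}=\{u:\delta_i[u]\ge\|\delta_i\|-\lambda_n/2\}$ converge in the Hausdorff metric to a set $E_i$;
- $\operatorname{diam}E_{i,n}\le\eta_n$ holds for all $n$ or for none.

Let $k$ be the number of finite $D_i$. Since $\|\hat\delta_i-\delta_i\|=o_{\mathbb P}(\lambda_n)$, with probability tending to one
$$
\hat k\ge k,\qquad \hat u_i\in E_{i,n}\subset\hat E_i .\tag{8}
$$
By (B1)–(B3) and the continuity of the law of $\|\xi\|$, the bands drawn in Step 4 of the algorithm fail with probability at most $\alpha+o(1)$. If $k\ge1$, they fail with probability at most $\gamma+o(1)$.

**2. When a notch causes an error.** Fix $i$, write $\bar\epsilon_j=\hat\mu_j-\mu_j$, and define $W_n,V_n$ by
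$$
\bar\epsilon_{i-1}=v\sigma\,(\kappa V_n-(1-w)W_n),\qquad \bar\epsilon_i=v\sigma\,(\kappa V_n+wW_n).
$$
This is an orthogonal transformation of the standardized errors, so $(W_n,V_n)$ converges to two independent copies of $\xi$. As $\hat\delta_i=\delta_i+v\sigma W_n$, Lemma 1 below gives
$$
(W_n,V_n[\hat u_i])\overset d\to(\xi,N).\tag{9}
$$

Suppose the bands cover before the notch is cut. They still cover afterwards if, for $|t-\hat t_i|\le\eta_n$, the quantities $-\hat e_i\bar\epsilon_{i-1}(t)$ and $\hat e_i\bar\epsilon_i(t)$ are at most the respective values of $b'$. We solve these two inequalities for $x$ and use (B1) and the asymptotic equicontinuity implied by (B2). They then take the form $x\ge\Lambda_i$, where
$$
\Lambda_i=W_n[\hat u_i]+Y_n(p)+o_{\mathbb P}(1),\tag{10}
$$
and $Y_n(p)$ is $Y(p)$ with $V_n[\hat u_i]$ in place of $N$. Thus notch $i$ can cause an error only on the event
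$$
F_i=\{\hat z_i<Z_i<\Lambda_i+1/n\}.
$$

**3. The probability of $F_i$.** Both $\hat z_i$ and $\Lambda_i$ are $O_{\mathbb P}(1)$. If $D_i=\pm\infty$, then $Z_i\to\pm\infty$ in probability and $\mathbb P(F_i)\to0$.

Now let $D_i$ be finite and put $a=(\alpha-\gamma)/k$. By (8), (B3) and monotonicity in the set and the level, the bootstrap quantile in Step 3 of the algorithm is at least $\bar z(E_i,a)-o_{\mathbb P}(1)$.

If $\operatorname{diam}E_{i,n}>\eta_n$, this quantile is the one used, with probability tending to one. Bounding $W_n[\hat u_i]$ by $\max_{E_{i,n}}W_n[u]$, we obtain from (9) and (10)
$$
\limsup\mathbb P(\Lambda_i+1/n>\hat z_i)\le\mathbb P\big(M_{E_i}+\bar Y\ge\bar z(E_i,a)\big)=a.\tag{11}
$$

If $\operatorname{diam}E_{i,n}\le\eta_n$, then $E_i$ consists of one point $u_1=(t_1,e_1)$, and $\hat z_i\ge z_\psi(a)-o_{\mathbb P}(1)$ by (6). Evaluating $\hat\delta_i$ at $\hat u_i$ and at a maximizer of $\delta_i[u]$ gives
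$$
Z_i=d+W_n[u_1]+o_{\mathbb P}(1),\qquad d=D_i/\sigma(t_1).\tag{12}
$$
Hence $(Z_i,\Lambda_i)$ converges in distribution to $(d+N',\,N'+Y(\psi(d+N')))$, and
$$
\limsup\mathbb P(F_i)\le\rho_\psi(z_\psi(a),d)\le a .
$$
For $d<0$ the last inequality follows from $\rho_\psi(z,d)\le\Phi(-z)=\rho_\psi(z,0)$.

The limiting error probability is therefore at most $\alpha$ if $k=0$, and at most $\gamma+ka=\alpha$ otherwise. This proves (a).

**4. Parts (b) and (c).** In (b), $\hat k=0$ with probability tending to one, and $Z_i\to\pm\infty$ according as $i\in I$ or not. For $i\in I$ both values of $\sqrt n\,b'$ diverge, so the notch changes nothing.

In (c), (7) gives $\operatorname{diam}\hat E_i=O_{\mathbb P}(\lambda_n^{1/\ell})=o_{\mathbb P}(\eta_n)$, and $\hat k=1$ with probability tending to one. The claims now follow from the continuity of $z_\psi$ in $w$ and from (12). ∎

The next lemma justifies (9). The uniqueness statement in its proof is a variant of Lemma 2.6 in Kim and Pollard (1990).

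**Lemma 1.** *Let $(W_n,V_n)$ converge in distribution to independent copies $(W,V)$ of $\xi$. Let $f_n\in C(S)$ be deterministic, and let $\hat u_n$ maximize $f_n(u)+(\sigma W_n)[u]$. Then $(W_n,V_n[\hat u_n])\overset d\to(W,N)$.*

*Proof.* We may assume $\max f_n=0$. Pass to a subsequence along which the graphs of $f_n$ converge in the Hausdorff metric to a set $\Gamma$ in the compact space $S\times[-\infty,0]$. We may also assume that $(W_n,V_n,\hat u_n,f_n(\hat u_n))$ converges in distribution, say to $(W,V,u,x)$. Put
$$
F(f)=\max_{(u,x)\in\Gamma}(x+f[u]).
$$
By Skorokhod's representation, the limit $(u,x)$ attains $F(\sigma W)$.

Let $C$ be the covariance kernel of $\sigma\xi$ and $C_\tau=C(\cdot,\tau)$. The map $y\mapsto F(\sigma W+yC_\tau)$ is convex, hence differentiable almost everywhere. By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at $0$. Every maximizer supplies the subgradient $C_\tau[u]$, so all maximizers give the same value of $C_\tau[u]$. Almost surely this holds for all rational $\tau$, and by continuity for all $\tau$.

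For two maximizers $u=(t,e)$ and $u'=(t',e')$, the choices $\tau=t$ and $\tau=t'$ give $\sigma(t)=\sigma(t')$. Since $\sigma V$ lies almost surely in the closed linear span of the $C_\tau$, it follows that $V[u]=V[u']$. We may therefore replace $u$ by a maximizer that is a measurable function of $W$. Given $W$, the variable $V[u]$ is then standard normal. ∎

We now evaluate (5). Let $z_0$ be the solution of
$$
\max_{d\ge0}\,2\Phi(d-z)\,\Phi(-d/(2\kappa))=\alpha,\tag{13}
$$
and let $d_0$ be the corresponding maximizer, which is unique by strict log-concavity. Put $H(x)=-\log\Phi(-x)$, $x_\alpha=\Phi^{-1}(1-\sqrt{\alpha/2})$ and $z_{\rm test}=\Phi^{-1}(1-\alpha)$. Let $\varphi=\Phi'$, and let $R\ge1$ be the ratio of the lengths of the two phases.

**Lemma 2.**

*(a) $z_*\ge z_0\ge z_{\rm test}$. The second inequality is strict if $2\kappa H'(z_{\rm test})>H'(0)$.*

*(b) If $R\le1+2H'(0)/H'(x_\alpha)$, then $z_*=z_0$, attained by $\psi\equiv(w-\frac12)d_0$. For $w=\frac12$ we have $d_0=x_\alpha$ and $z_*=2x_\alpha$.*

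*(c) If $\sqrt R\ge H'(z_{\rm test})/\varphi(\Phi^{-1}(1-\alpha/2))$, then $z_*=z_{\rm test}$, attained by a constant rule.*

For $\alpha=0.05$, part (b) covers $R\le2$. Showing a change has a positive cost for $R\le24$ and no cost for $R\ge1250$.

*Proof.* (a) The first inequality follows from (4), and the second from the choice $d=0$ in (13). Under the stated condition, the function maximized in (13), with $z=z_{\rm test}$, has a positive derivative at $d=0$.

(b) Put $r=|2w-1|$, $x_0=d_0/(2\kappa)$, $h_0=H'(x_0)$ and $y=(d-d_0)/(2\kappa)\ge-x_0$. If $d_0>0$, the first order condition in (13) reads $2\kappa H'(z_0-d_0)=h_0$. As $2\kappa\le1$, this gives $z_0-d_0\ge x_0$ and hence $\alpha\le2\Phi(-x_0)^2$. Thus $x_0\le x_\alpha$, which also holds if $d_0=0$. Since $R-1=2r/(1-r)$, the assumption yields
$$
rh_0\le(1-r)H'(0).
$$
Log-concavity and the first order condition, which is an inequality if $d_0=0$, show that
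$$
\Phi(d-z_0)\le\Phi(d_0-z_0)\,e^{h_0y},\qquad d\ge0.\tag{14}
$$
For the stated constant $\psi$,
$$
G(\psi,d)=e^{-H(x_0+(1+r)y)}+e^{-H(x_0+(1-r)y)}.
$$
The normal hazard rate $H'$ is increasing and convex (Sampford, 1953), so $H''\ge H''(0)=H'(0)^2$ on $[0,\infty)$. The function $Q(b)=H(x_0+b)-H(x_0)-h_0b$ is convex with minimum $Q(0)=0$, and $x_0+(1-r)y\ge0$. Therefore
$$
Q((1+r)y)\ge Q((1-r)y)\ge H'(0)^2(1-r)^2y^2/2\ge(rh_0y)^2/2 .
$$
It follows that
$$
G(\psi,d)\le2\Phi(-x_0)e^{-h_0y}\cosh(rh_0y)\,e^{-(rh_0y)^2/2}\le2\Phi(-x_0)e^{-h_0y}.
$$
Multiplying by (14) gives $\rho_\psi(z_0,d)\le\alpha$ for all $d\ge0$, so $z_\psi(\alpha)\le z_0$. For $w=1/2$ the function maximized in (13) is symmetric about $d=z/2$, which gives the explicit values.

(c) By symmetry let $w>1/2$. Put $K=\Phi^{-1}(1-\alpha/2)$, $\psi\equiv\kappa K$ and $y=\sqrt R\,d$. Then $G(\psi,d)\le\alpha/2+\Phi(K-y)$. This is at most $\alpha$ for $y\ge2K$, and at most $1-y\varphi(K)\le e^{-y\varphi(K)}$ for $0\le y\le2K$. As $\Phi(d-z_{\rm test})\le\alpha e^{H'(z_{\rm test})d}$, we obtain $\rho_\psi(z_{\rm test},d)\le\alpha$ in both cases. ∎

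## 3 Optimality of the bands

The lower bounds are proved in the *Gaussian model*, where the change points are known and the errors are independent Gaussian curves with covariance kernel $C$. With $\hat\sigma$ and the bootstrap computed from the residuals, every sequence of means is admissible. Competing bands may have any shape, may be randomized, and may use $C$. In particular, the bounds apply to all bands with finite sample coverage $1-\alpha$.

**Theorem 2.** *Consider any honest bands in the Gaussian model, and let $\mu^\circ$ and $i$ be as in (7).*

*(a) If $\mathbb P(Z_i>z,\ g_i\le\Delta)\to0$ along every local sequence, then $z\ge z_*$.*

*(b) For every $d\ge d_0$ there is a local sequence with excess $d$ along which*
$$
\limsup_{n\to\infty}\mathbb P(g_i>\Delta)\le\Phi(d-z_0).
$$

By (a) and Theorem 1 with $\gamma=0$, the constant $z_*$ is the sharp critical value for all segment lengths. Part (b) does not presuppose the statistic $Z_i$. In the cases of Lemma 2(b) and (c), it says that the notched bands have the best possible worst-case power at every excess $d\ge d_0$.

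*Proof.* We give the common height of the two curves a diffuse prior and bound the probability of placing the gap correctly. A related reduction, to two means with known difference, is used for bounds on interval widths in arXiv:2612.47154.

**1. The prior.** Write $\delta=\delta_i$ and $g=g_i$. Here $\hat w$ and $\hat v$ are deterministic. Put $\theta=\hat w\mu_{i-1}+(1-\hat w)\mu_i$, so that
$$
\mu_{i-1}=\theta-(1-\hat w)\delta,\qquad\mu_i=\theta+\hat w\delta .
$$
Define $\hat\theta$ and $\theta^\circ$ accordingly, and keep the other means fixed. The data consist of $\hat\theta$, $\hat\delta$, the residuals and the other segments. These parts are independent, and only the law of $\hat\theta$ depends on $\theta$.

With $\tau_n=(\hat n_{i-1}+\hat n_i)^{-1/2}$ we have $\hat\theta=\theta+\tau_n\zeta_1$, where $\zeta_1$ is centred Gaussian with kernel $C$. Let $\theta=\theta^\circ+K\tau_n\zeta_2$, where $K=n^{1/4}$ and $\zeta_2$ is an independent copy of $\zeta_1$. The jump $\delta$ may be fixed or drawn independently, subject to $\|\delta-\delta^\circ\|\le\text{const}\cdot n^{-1/2}$.

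An asymptotic bound on a probability that holds along all local sequences holds uniformly over such $\delta$ and $\|\theta-\theta^\circ\|\le n^{-1/8}$, as one can choose a nearly worst parameter for each $n$. This set has prior mass tending to one, so the bound also holds under the prior. Moreover,
$$
\theta=\tilde\theta+\kappa_n\hat v\,\zeta,\qquad
\tilde\theta=\theta^\circ+\frac{K^2}{1+K^2}(\hat\theta-\theta^\circ),\qquad
\zeta=\frac{\zeta_2-K\zeta_1}{\sqrt{1+K^2}},
$$
where $\kappa_n\to\kappa$. The process $\zeta$ has kernel $C$ and is independent of $\delta$ and the data.

Let the gap be attained at $u'=(t',e')$. Put $c=\hat\mu_{i-1}^+(t')$ if $e'=1$, and $c=-\hat\mu_{i-1}^-(t')$ if $e'=-1$. Coverage implies $\mu_{i-1}[u']\le c$ and $\mu_i[u']\ge c+g$, that is,
$$
c+g-\hat w\,\delta[u']\le\theta[u']\le c+(1-\hat w)\,\delta[u'].\tag{15}
$$
Given $\delta$ and the data, $\theta[u']$ is normal with mean $\tilde\theta[u']$ and standard deviation $\kappa_n\hat v\sigma(t')$.

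**2. Local alternatives.** Let $h=e_0C(\cdot,t_0)/\sigma(t_0)$ and $\delta=\delta^\circ+d\hat vh$, where $d$ has a compactly supported prior $\pi$ on $[0,\infty)$. This jump has excess $d$. Given $d$, the statistic
$$
Z^\circ=\frac{\hat\delta[u_0]-\Delta}{\hat v\sigma(t_0)}
$$
is $N(d,1)$, and $\hat\delta-Z^\circ\hat vh$ is independent of it, with a law free of $d$. Thus $Z^\circ$ is sufficient for $d$. By (12), $Z_i=Z^\circ+o_{\mathbb P}(1)$.

The Cauchy–Schwarz inequality gives $\delta[u']\le\Delta+d\hat v\sigma(t')$. On $\{g>\Delta\}$, (15) therefore implies
$$
-(1-\hat w)d\le p-\kappa_n\frac{\zeta[u']}{\sigma(t')}\le\hat wd,\qquad
p=\frac{c+(1-\hat w)\Delta-\tilde\theta[u']}{\hat v\sigma(t')} .
$$
The position $p$ is a function of the data. Given $d$ and the data, these inequalities fail with probability $G(p,d)+o(1)$, uniformly in $p$ and in bounded $d$. Honesty yields
$$
\limsup_{n\to\infty}\mathbb E\big[1\{g>\Delta\}\,G(p,d)\big]\le\alpha.\tag{16}
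$$

**3. Part (b).** Let $\pi$ be the point mass at $d_0$. By (4), (13) and (16), $\limsup\mathbb P(g>\Delta)\le\Phi(d_0-z_0)$. The Neyman–Pearson lemma for $N(d_0,1)$ against $N(d,1)$ bounds the corresponding limit superior at $d\ge d_0$ by $\Phi(d-z_0)$. This bounds an average over $\theta$, so the same bound holds along some sequence with $\|\theta-\theta^\circ\|\le n^{-1/8}$.

**4. Part (a).** By assumption, (16) remains true with $\{Z^\circ>z\}$ in place of $\{g>\Delta\}$. The posterior of $d$ is proportional to $\varphi(Z^\circ-d)\pi(\mathrm dd)$. Conditioning on the data gives, for every compactly supported $\pi$,
$$
\int_z^\infty L_\pi(y)\,\mathrm dy\le\alpha,\qquad 
L_\pi(y)=\inf_{p}\int\varphi(y-d)\,G(p,d)\,\pi(\mathrm dd).\tag{17}
$$

Suppose $z<z'<z_*$. The functions $\rho_\psi(z',\cdot)$, extended by $0$ at infinity, form a convex subset of $C[0,\infty]$, and each has maximum greater than $\alpha$. The probability measures on $[0,\infty]$ form a weakly compact convex set, and integration is bilinear and separately continuous. The minimax theorem (Sion, 1958) therefore provides a $\pi$ with $\int\rho_\psi(z',d)\,\pi(\mathrm dd)\ge\alpha$ for all $\psi$.

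The infimum over $\psi$ of this integral equals $\int_{z'}^\infty L_\pi$. Indeed, the pointwise infimum in (17) can be approached by measurable functions $p(y)$ with finitely many values. These are almost everywhere limits of bounded continuous functions, and dominated convergence applies.

In particular, $\pi$ is not concentrated at infinity, so $L_\pi>0$ by (4). Hence $\int_z^\infty L_\pi>\alpha$. Conditioning $\pi$ on $[0,D]$ lowers this integral by at most $\pi((D,\infty))$. For large $D$ this contradicts (17). ∎

In their data analysis, Bastian et al. (2025) compute $\Delta$ from the observations. This suggests asking for bands that serve all thresholds at once. For two equal phases this problem has an exact answer, which also covers several peaks and plateaus.

Take $\psi\equiv0$ and draw (2) with the value of $q$ that Algorithm 1 uses for $\hat k\ge1$. At every change, cut a notch whose size $\hat x_i$ is the bootstrap quantile of Step 3, with $\hat a=(\alpha-\gamma)/\hat m$. These *threshold-free bands* do not involve $\Delta$ and satisfy (3) with $x=\hat x_i$.

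**Theorem 3.** *The threshold-free bands are honest. Now let $m=1$, $w=1/2$ and $\gamma=0$. Fix a jump $\delta\ne0$ with extremal set $E=\{u:\delta[u]=\|\delta\|\}$, and let $\bar z$ be the $(1-\alpha)$-quantile of*
$$
M_E+|N|.
$$

*(a) Along admissible sequences with jump $\delta$, $\hat x_1\to\bar z$ in probability.*

*(b) Let $\sigma$ be constant on $E$. If honest bands in the Gaussian model satisfy*
$$
\mathbb P\big(g_1\ge\|\hat\delta_1\|-z\,\hat v_1\hat\sigma(\hat t_1)\big)\to1
$$
*along all sequences with jump $\delta$, then $z\ge\bar z$.*

*Proof.* Before the notches are cut, the bands fail with probability at most $\gamma+o(1)$. Notch $i$ causes an error only if $\Lambda_i>\hat x_i$. By the argument for (11), this has probability at most $(\alpha-\gamma)/m+o(1)$. Honesty follows.

(a) With probability tending to one, $E\subset\hat E_1\subset\{u:\delta[u]\ge\|\delta\|-2\lambda_n\}$, and the last set converges to $E$. For $w=1/2$ we have $\bar Y=|N|$, so the claim follows from (B3).

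(b) Use the prior from Step 1 of the preceding proof, with $\delta$ fixed. The interval in (15) has length $(\delta[u']-g)_+$, so
$$
\alpha\ge\limsup_{n\to\infty}\mathbb E\,2\Phi\Big(-\frac{(\delta[u']-g)_+}{2\kappa_n\hat v\sigma(t')}\Big).
$$
Let $\sigma_E$ be the value of $\sigma$ on $E$. Put $M_n=\max_E(\hat\delta-\delta)[u]/(\hat v\sigma_E)$, which has the law of $M_E$. Since $\|\hat\delta\|\ge\|\delta\|+\hat v\sigma_EM_n$ and $\hat\sigma(\hat t)\to\sigma_E$ in probability, the assumption gives
$$
\delta[u']-g\le\delta[u']-\|\delta\|+\hat v\sigma_E\,(z-M_n+o_{\mathbb P}(1)).
$$
On the event that the left side is positive, $\|\delta\|-\delta[u']=O_{\mathbb P}(\hat v)$, and hence $\sigma(t')=\sigma_E+o_{\mathbb P}(1)$ by compactness. Consequently
$$
\frac{(\delta[u']-g)_+}{\hat v\sigma(t')}\le(z-M_n)_++o_{\mathbb P}(1).
$$
As $2\kappa_n\to1$, we conclude that $\alpha\ge\mathbb E\,2\Phi(-(z-M_E)_+)=\mathbb P(M_E+|N|>z)$. ∎

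A direct lower confidence bound for $\|\delta\|$ uses the quantile of $M_E$. Displaying the bound as a gap thus costs one additional half-normal variable, however large the extremal set is.

For fixed $\Delta$, optimality has been proved for one borderline change with a single peak. With several borderline changes or a larger extremal set, Algorithm 1 is valid, but we do not claim that it is optimal.

## 4 Application to the comparison of two phases

### 4.1 I: Phases of equal length

Consider a jump with a single peak and let $w=1/2$. By the argument for (12), along local sequences the usual bands satisfy
$$
g_i=\Delta+v_i\sigma(t_0)\big(Z_i-\sqrt2\,\hat q_{1-\alpha}+o_{\mathbb P}(1)\big).
$$
Restricting the bootstrap maximum to two segments and one point gives
$$
\hat q_{1-\alpha}\ge\Phi^{-1}\big((1+\sqrt{1-\alpha})/2\big)-o_{\mathbb P}(1).
$$
In Theorem 3, $M_E+|N|$ is now distributed as $\sqrt2$ times the maximum of two independent standard normal variables. We obtain the following critical values for $Z_i$.

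| Procedure | Critical value | $\alpha=0.10$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|---|
| Test alone | $\Phi^{-1}(1-\alpha)$ | 1.28 | 1.64 | 2.33 |
| Optimal bands, $\Delta$ fixed | $2\Phi^{-1}(1-\sqrt{\alpha/2})$ | 1.52 | 2.00 | 2.94 |
| Optimal bands, all $\Delta$ | $\sqrt2\,\Phi^{-1}(\sqrt{1-\alpha})$ | 2.31 | 2.76 | 3.64 |
| Usual bands, at least | $\sqrt2\,\Phi^{-1}((1+\sqrt{1-\alpha})/2)$ | 2.76 | 3.16 | 3.97 |

Let $\alpha=0.05$ and consider a change that the test detects with probability $0.80$. Asymptotically, the notched bands show it with probability about $0.69$, and the usual bands with probability at most $0.25$.

The choice $\gamma=0$ widens the bands away from the notch by a slowly diverging factor when a change is borderline. With $\gamma=0.01$ the starting point is instead the usual 99% bands, and the critical value rises only to $2.15$. The familiar factor $\sqrt2$ between error bars and tests becomes unavoidable as $\alpha\to0$, since then $2x_\alpha/z_{\rm test}\to\sqrt2$.

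### 4.2 II: Ordinary error bars

The same argument solves the classical overlap problem, where $\Delta=0$, in finite samples. Let $X_j\sim N(\mu_j,1/2)$, $j=0,1$, be independent, and put $Z=X_1-X_0$.

**Corollary 1.** *Let $z>0$. Among all pairs of intervals that are disjoint and ordered like $X_0,X_1$ whenever $|Z|>z$, the smallest worst-case probability of missing at least one mean is*
$$
\max_{d\ge0}\big\{2\Phi(d-z)\Phi(-d)+\Phi(-d-z)\big\}.\tag{18}
$$

*Proof.* By symmetry let $d=\mu_1-\mu_0\ge0$. If $|Z|>z$, report the two open half-lines separated by $(X_0+X_1)/2$. Otherwise report the whole line twice. The error probability is the expression in braces.

Conversely, any permitted pair fails if $Z<-z$. If $Z>z$, coverage confines $(\mu_0+\mu_1)/2$ to a data-dependent interval of length $d$. Under a normal prior for this average whose variance tends to infinity, the posterior standard deviation tends to $1/2$. The conditional error probability is then at least $2\Phi(-d)$ in the limit. ∎

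The expression (18) equals $0.05$ at $z\approx2.02$, which corresponds to a two-sided $p$-value of about $0.043$. The usual simultaneous 95% intervals separate only at $z\approx3.16$, or $p\approx0.0016$. Intersecting the half-lines with the usual simultaneous intervals of level $1-\gamma$ makes them bounded and adds at most $\gamma$ to the error probability.

## References

Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica*, 78:119–157.

Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.

Bastian, P., Basu, R., and Dette, H. (2024). Multiple change point detection in functional data with applications to biomechanical fatigue data. *The Annals of Applied Statistics*, 18:3109–3129.

Bastian, P., Basu, R., and Dette, H. (2025). Uniform confidence bands for joint angles across different fatigue phases. arXiv:2502.08430.

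Benjamini, Y., Hochberg, Y., and Stark, P. B. (1998). Confidence intervals with more power to determine the sign: two ends constrain the means. *Journal of the American Statistical Association*, 93:309–317.

Benjamini, Y., Madar, V., and Stark, P. B. (2013). Simultaneous confidence intervals uniformly more likely to determine signs. *Biometrika*, 100:283–300.

Cai, L. and Hu, Q. (2024). From sparse to dense functional time series: phase transitions of detecting structural breaks and beyond. arXiv:2412.20858.

Dette, H., Kokot, K., and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *The Annals of Statistics*, 48:1168–1192.

Frostig, T., Panagiotou, O. A., Benjamini, Y., and Heller, R. (2026). Direction-preferring confidence intervals. arXiv:2404.00319.

Goldstein, H. and Healy, M. J. R. (1995). The graphical presentation of a collection of means. *Journal of the Royal Statistical Society, Series A*, 158:175–177.

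Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, 18:191–219.

Noguchi, K. and Marmolejo-Ramos, F. (2016). Assessing equality of means using the overlap of range-preserving confidence intervals. *The American Statistician*, 70:325–334.

*Optimal widths of simultaneous confidence intervals for high-dimensional means.* Preprint, arXiv:2612.47154.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association*, 56:549–567.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *The Annals of Mathematical Statistics*, 24:130–132.

Schenker, N. and Gentleman, J. F. (2001). On judging the significance of differences by examining the overlap between confidence intervals. *The American Statistician*, 55:182–186.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176.
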